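# The price of continuity in multivariate piecewise linear bounding: superpolynomial lower bounds on the number of pieces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A discontinuous piecewise linear approximation of a univariate function with $n$ pieces can be made continuous, at the same absolute tolerance, with at most $2n-1$ pieces. We show that no polynomial bound holds when the number of variables may grow. For absolute and for relative tolerances, we construct Lipschitz functions on boxes of dimension $O(n)$ that have a discontinuous approximation with $n$ convex pieces, whereas every continuous one with the same tolerance needs $2^{\Omega(\sqrt n)}$ convex pieces. In fixed dimension $d\ge 6$, the lower bound is a power of $n$ with exponent about $\sqrt{d/2}$. The bounds survive an enlargement of the tolerance by any factor below 2 in two situations: the tolerance is relative and the function vanishes on a facet, or the slopes are bounded and the box is large. Conversely, for Lipschitz functions and partitions obtained by recursive hyperplane cuts, $n^{O(\sqrt n)}$ possibly overlapping pieces suffice. In that class, continuity therefore raises the worst-case number of binary variables needed to model the graph from $\lceil\log_2 n\rceil$ to $\sqrt n$, up to a logarithmic factor.

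Keywords: Nonlinear programming, Piecewise linear bounding, Mixed integer linear programming, Lower bounds

2020 MSC: 90C11, 90C30, 41A15, 52B55

## 1 Introduction

A mixed integer nonlinear problem is often solved by replacing its nonlinear terms with piecewise linear (pwl) functions that respect a prescribed tolerance. The size of the resulting mixed integer linear program (MILP) depends on the number of convex pieces of these functions. Ngueveu (2019) proposed to use non necessarily continuous (nnc) pwl functions. She also stated the limit of what this can save. If $n_{nnc}$ and $n_c$ are the optimal numbers of pieces without and with continuity, for a univariate function and an absolute tolerance, then

$$n_c\le 2n_{nnc}-1. \tag{1}$$

This paper asks how much can be saved for functions of several variables.

Consider a stylized system with $k\ge2$ energy sources, ranked by priority. Source $j<k$ is available when $x_j\ge0$, source $k$ is always available, and the first available source is used. The load $y_j$ of source $j$ falls into one of $s+1$ bands, delimited by the first $s\ge1$ multiples of a reference load $u\ge0$. The states in which source $j\in\{1,\dots,k\}$ operates in band $a\in\{0,\dots,s\}$ form the cone $\Pi_{j,a}$ given by

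$$x_i\le0\quad\forall i<j \qquad //\textit{earlier sources are unavailable} \tag{2}$$

$$-x_j\le0\quad\text{if } j<k \qquad //\textit{source } j \textit{ is available} \tag{3}$$

$$au-y_j\le0\quad\text{if } a>0 \qquad //\textit{lower end of the band} \tag{4}$$

$$y_j-(a+1)u\le0\quad\text{if } a<s \qquad //\textit{upper end of the band.} \tag{5}$$

Let the cost be high in odd bands and low in even bands, with continuous transitions. An nnc approximation needs only the $n=k(s+1)$ cones. A continuous approximation must also interpolate wherever many sources are close to being selected. We prove that some of its pieces must then distinguish the bands of about $\sqrt k$ sources at once, which forces about $s^{\sqrt k}$ pieces.

## 2 State of the art

Rebennack and Kallrath (2015) compute continuous univariate approximations with a minimum number of pieces. Ngueveu (2019) drops continuity, which makes a greedy algorithm optimal, and uses relative tolerances. Codsi et al. (2025) extend this approach to general corridors. In several variables, Kazda and Li (2024) build continuous approximations as differences of convex functions, and Duguet and Ngueveu (2022) build nnc ones. Duguet et al. (2026) derive lower bounds from hypergraph coloring. These bounds are valid for nnc functions, so they cannot measure the cost of continuity.

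The comparisons we know of involve constant factors. For the product of two variables, Burlacu et al. (2026) determine the optimal triangle density without continuity. They show that continuity multiplies it by $4/3$ among parallelogram tilings. Veeser (2016) proves that continuity costs only a constant factor in the $H^1$ error on a fixed shape-regular mesh. Zanotti (2025) compares the numbers of pieces and of affine components of a given continuous function. A lower bound for our question has to cover every continuous function within the tolerance. To our knowledge, no superpolynomial gap between $n_c$ and $n_{nnc}$ has been published for Lipschitz functions.

The closest analogue comes from switching theory. System (2)-(5) is a multiplexer, and interpolating at a tie resembles computing it without hazards, which can be expensive (Huffman, 1957; Ikenmeyer et al., 2023). Those Boolean bounds do not apply to pieces cut by arbitrary hyperplanes. We nevertheless borrow three ideas from Boolean complexity: the conflict between opposite certificates (see Buhrman and de Wolf, 2002), random restrictions (Furst et al., 1984), and the two-level "tribes" construction (Ben-Or and Linial, 1985). Combining the KKM theorem with a count of weights is a known method in discrete geometry (see McGinnis and Zerbib, 2024).

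The contributions are as follows: (1) a lower bound on the number of convex sets needed to separate the high-cost and low-cost states of (2)-(5) (Theorem 4.4); (2) superpolynomial gaps between $n_c$ and $n_{nnc}$ at equal absolute or relative tolerance (Theorems 5.2 and 6.1); (3) the same gaps with an enlarged tolerance, when slopes are bounded on a large box or the function may vanish (Theorems 5.3 and 6.2); and (4) an upper bound, for Lipschitz corridors and guillotine partitions, that determines the worst-case number of binary variables up to a logarithmic factor (Corollary 7.3).

## 3 Continuous and nnc pwl functions of several variables

Let $\mathbb D\subset\mathbb R^d$ be a full-dimensional polyhedron. A *corridor* $[L,U]$ is a pair of functions $L\le U$ on $\mathbb D$, and a function *fits* it if it lies between $L$ and $U$. A $\delta$-approximator of $f$ fits $[f-\delta,f+\delta]$. An $\epsilon$-overestimator of $f\ge0$ fits $[f,(1+\epsilon)f]$, and an $\epsilon$-underestimator fits $[(1-\epsilon)f,f]$.

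**Definition 3.1** *An nnc pwl function with $n$ pieces consists of full-dimensional polyhedra $P_1,\dots,P_n$ with disjoint interiors and union $\mathbb D$, and of affine functions $\ell_1,\dots,\ell_n$. It fits $[L,U]$ iff $L\le\ell_i\le U$ on $P_i$ for all $i$. Its graph is the union of the graphs of the $\ell_i$ over the $P_i$.*

**Definition 3.2** *A continuous function $h$ on $\mathbb D$ has $m$ pieces iff $\mathbb D$ is a union of $m$ polyhedra, possibly overlapping, on each of which $h$ is affine.*

Since overlaps are allowed, our lower bounds hold in particular for partitions and triangulations.

**Definition 3.3** *An nnc pwl function is guillotine iff its pieces are the leaves of a binary tree of the following kind. The two edges leaving an inner node carry opposite affine functions. If $a_e$ is the function on edge $e$, then $P_i=\{z\in\mathbb D: a_e(z)\le0 \text{ for all } e \text{ on the path from the root to } i\}$.*

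A *MILP model* of a set is a linear system, in binary variables and any number of continuous variables, whose solutions project onto the set. The next fact is standard (see Vielma and Nemhauser, 2011, for logarithmic models).

**Proposition 3.4** *A bounded set has a MILP model with $b$ binary variables iff it is a union of at most $2^b$ polytopes.*

**Proof** Each value of the binary variables contributes a bounded projection of a polyhedron. Conversely, append a distinct vector of $\{0,1\}^b$ to each polytope, take the convex hull, and require the last $b$ coordinates to be binary. ∎

A convex subset of the graph of a function is the graph of an affine function over a convex set. Hence, if $\mathbb D$ is bounded and $m$ is the least number of pieces of a continuous $h$, then the graph of $h$ requires exactly $\lceil\log_2m\rceil$ binary variables.

Each piece of an nnc function is cut out of $\mathbb D$ by at most $n-1$ inequalities $a(z)\le0$. One can use a separating hyperplane for each other piece or, in the guillotine case, the path to the leaf. Let $r_i$ be the maximum of $0$ and of these functions $a$. By the error bound of Hoffman (1952), $\operatorname{dist}(z,P_i)$ is at most a constant times $r_i(z)$ on $\mathbb D$. So if the function fits a Lipschitz corridor, there is $M>0$ with

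$$L-Mr_i\le\ell_i\le U+Mr_i\quad\text{on }\mathbb D,\text{ for all } i. \tag{6}$$

Two elementary upper bounds delimit what can be proved. The first is the Lipschitz envelope of McShane (1934). The second uses the familiar perturbation of recursive cuts into a power diagram.

**Proposition 3.5** *Let $\mathbb D$ be bounded, and let an nnc pwl function with $n\ge2$ pieces fit $[L,U]$.*

*(a) If $L$ and $U$ are Lipschitz, a continuous function with at most $n^{4d}$ pieces fits $[L,U]$.*

*(b) If $L$ and $U$ are continuous and the function is guillotine, then for each $\eta>0$ a continuous function with at most $n^2$ pieces fits $[L-\eta,U+\eta]$.*

**Proof** (a) By (6), $h=\min_i(\ell_i+Mr_i)$ fits $[L,U]$. It is a min-max of at most $n^2$ affine functions. It is therefore affine on each cell of an arrangement of at most $n^4/2$ hyperplanes, and there are at most $n^{4d}$ cells.

(b) For small $\lambda>0$, let $\chi_i=-\sum_e\lambda^{\operatorname{depth}(e)-n}a_e$, summed over the path to $i$. Put $h=\max_i(\chi_i+\ell_i)-\max_i\chi_i$. Fixing the two maximizers $i'$ and $i''$ gives at most $n^2$ pieces, and $\ell_{i''}\le h\le\ell_{i'}$.

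Let $e$ be an edge of depth $p\le n-1$ on the path to either maximizer. Moving to a leaf below the sibling of $e$ changes the maximized quantity by $2\lambda^{p-n}a_e(z)+O(\lambda^{p+1-n})$. Hence $a_e(z)\le O(\lambda)$, uniformly on $\mathbb D$. The point $z$ is thus within $O(\lambda)$ of both $P_{i'}$ and $P_{i''}$, and uniform continuity gives the claim. ∎

Part (b) relies on three conditions: the tolerance is enlarged, it is enlarged by a uniformly positive amount, and the slopes may be arbitrarily steep. We will show that dropping any one of them makes the cost superpolynomial.

The epigraph of the function in (a) is a union of $n$ polyhedra. Our lower bounds on binary variables therefore concern models of the graph, that is, of an equation $\tau=h(z)$. They do not concern models of $\tau\ge h(z)$ alone.

## 4 A separation bound for the source selection system

Fix $k\ge2$ and $s\ge1$, and put

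$$n=k(s+1),\qquad q=1+\frac s2,\qquad m_{k,s}=\max\left\{\tfrac14\,q^{\sqrt{k/2}},\ 2^{-k-1}q^{\lceil\sqrt k\rceil}\right\}. \tag{7}$$

Let $\Omega=\{z=(x,y,u)\in\mathbb R^{k-1}\times\mathbb R^k\times\mathbb R:u\ge0\}$ and $\Omega_R=\Omega\cap[-R,R]^{2k}$. The cones $\Pi_{j,a}$ form a guillotine partition of $\Omega$ and of each $\Omega_R$. Indeed, one cuts successively along $x_1=0,\dots,x_{k-1}=0$, and then cuts the region of source $j$ along $y_j=u,\dots,y_j=su$.

Let $r_{j,a}$ be the maximum of $0$ and of the left-hand sides of (2)-(5). Let $r_{\rm odd}$ and $r_{\rm even}$ be the minima of $r_{j,a}$ over all $j$ and over odd and even $a$, respectively. At each point, at least one of these two minima vanishes. For $t\ge0$ define

$$\Phi(t,z)=\min\{t,r_{\rm even}(z)\}-\min\{t,r_{\rm odd}(z)\},\qquad \varphi(z)=\Phi(1,z). \tag{8}$$

The function $\Phi$ is continuous, pwl and positively homogeneous. It lies in $[0,t]$ on odd cones and in $[-t,0]$ on even cones. With $\gamma_a=1/2$ for odd $a$ and $\gamma_a=-1/2$ for even $a$, this reads

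$$|\Phi(t,z)-\gamma_at|\le t/2\quad\text{for } z\in\Pi_{j,a}. \tag{9}$$

We want to show that $\{\varphi=1\}$ and $\{\varphi=-1\}$ are hard to separate. A topological argument first shows that some separating set must constrain many loads. A random choice of loads then shows that any given convex set rarely does so.

### 4.1 Some block must be wide

Let $I$ be a nonempty finite set and $\Delta$ the simplex of probability vectors on $I$. We use the KKM theorem (Knaster et al., 1929) in this form: if $F_j\subset\Delta$, $j\in I$, are closed, and each $w\in\Delta$ lies in $F_j$ for some $j\in\operatorname{supp}w$, then the $F_j$ have a common point.

A *block* is a product $C\times Q$, where $C\subset\Delta$ is closed and $Q\subset\{0,1\}^I$ is a subcube obtained by fixing the coordinates in some set $J$. Its *width* is $|J|$.

**Proposition 4.1** *Consider finitely many red and blue blocks of width at most $\kappa$, such that no red block meets a blue block. Suppose that, for each $w\in\Delta$, the point $(w,\mathbf 0)$ lies in a blue block and $(w,\mathbf 1_{\operatorname{supp}w})$ lies in a red block. Then $|I|\le\kappa^2$.*

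**Proof** Keep only the blue blocks $C_i\times Q_i$ with $\mathbf 0\in Q_i$, and let $J_i$ be their sets of fixed coordinates. The $C_i$ cover $\Delta$. Let $K_i$ be the union of the sets $C$ over the red blocks $C\times Q$ with $Q\cap Q_i\neq\emptyset$. Then $K_i$ is closed and disjoint from $C_i$.

The functions $\min\{1,\operatorname{dist}(w,K_i)\}$, read as $1$ if $K_i$ is empty, thus have a positive sum. Dividing by this sum gives continuous functions $\theta_i\ge0$ with $\sum_i\theta_i=1$ and $\theta_i=0$ on $K_i$. Put $p_j=\sum_{i:\,j\in J_i}\theta_i$. Then

$$\sum_{j\in I}p_j(w)\le\kappa\quad\text{for all } w\in\Delta. \tag{10}$$

Fix $w$ with support $T$. Take a red block $C\times Q$ containing $(w,\mathbf 1_T)$, with fixed set $J$. If $\theta_i(w)>0$, then $w\notin K_i$, so $Q\cap Q_i=\emptyset$. Disjoint subcubes fix some coordinate to different values. Here $Q_i$ fixes it to $0$, so $Q$ fixes it to $1$, and it belongs to $J_i\cap J\cap T$. Summing over $i$ gives $\sum_{j\in J\cap T}p_j(w)\ge1$.

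Hence $\kappa\ge1$, and $p_j(w)\ge1/\kappa$ for some $j\in T$. The KKM theorem, applied to the sets $\{p_j\ge1/\kappa\}$, gives a point at which all $p_j\ge1/\kappa$. By (10), $|I|/\kappa\le\kappa$. ∎

### 4.2 From polyhedra to blocks

For $v\in\{0,\dots,s+1\}^k$, let $I(v)=\{j:1\le v_j\le s\}$. Suppose that $I(v)\neq\emptyset$, and let $\Delta$ be the simplex on $I(v)$, its vectors being extended by zeros. Given $R\ge2$, $w\in\Delta$ and $\sigma\in\{0,1\}^{I(v)}$, define the point $z_v(w,\sigma)\in\Omega$ by

$$x_j=2kw_j-1\ \ (j<k),\qquad u=R^{k+1},\qquad y_j=v_ju+\xi_jR^{k+1-j}\ \ (j\le k). \tag{11}$$

The signs $\xi_j\in\{-1,1\}$ are as follows. For $j\notin I(v)$, take $\xi_j=1$. For $j\in I(v)$, the two signs place $y_j$ in the bands $v_j-1$ and $v_j$. Take the sign that gives the odd band if $\sigma_j=1$, and the other one if $\sigma_j=0$.

If $w_j=0$, then $r_{j,a}\ge1$ for all $a$. For $j<k$ this holds because $x_j=-1$. For $j=k$ it holds because some $i<k$ has $w_i\ge1/k$, hence $x_i\ge1$. If $w_j>0$, then $r_{j,a}\ge1$ for each band $a$ not containing $y_j$, since $y_j$ is at distance at least $1$ from all multiples of $u$. Therefore

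$$\varphi(z_v(w,\mathbf 0))=-1,\qquad \varphi(z_v(w,\mathbf 1_{\operatorname{supp}w}))=1. \tag{12}$$

Let $P$ be a polyhedron with a fixed description by inequalities $\mathbf a\cdot x+\mathbf b\cdot y+cu\le e$. If $\mathbf b\ne0$, the *leading index* of the inequality is the least $j$ with $b_j\ne0$. We say that $P$ *admits* $v$ if $\mathbf b\cdot v+c\le0$ for all its inequalities with $\mathbf b\neq0$. Let $J(P,v)$ be the set of $j\in I(v)$ that are the leading index of an inequality with $\mathbf b\cdot v+c=0$.

**Proposition 4.2** *For all large $R$, the set $\{(w,\sigma):z_v(w,\sigma)\in P\}$ is either empty or a block of width $|J(P,v)|$. It is empty if $P$ does not admit $v$.*

**Proof** The inequalities with $\mathbf b=0$ and $c=0$ define a closed set of vectors $w$. For any other inequality, the left-hand side at (11) is

$$\mathbf a\cdot x+(\mathbf b\cdot v+c)R^{k+1}+\sum_j b_j\xi_jR^{k+1-j},$$

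and $x$ is bounded. For large $R$, the inequality therefore holds iff the first nonzero term of $(\mathbf b\cdot v+c,\ b_1\xi_1,\dots,b_k\xi_k)$ is negative. If $\mathbf b\cdot v+c=0$ and the leading index $j$ lies in $I(v)$, this condition fixes $\sigma_j$. In all other cases it holds for every $(w,\sigma)$ or for none, and it holds for none if $\mathbf b\cdot v+c>0$. ∎

### 4.3 A polyhedron is rarely wide

Draw $v_1,\dots,v_k$ independently. The values $0$ and $s+1$ each have probability $1/4$, and the values $1,\dots,s$ each have probability $1/(2s)$. Define $W(P,v)=q^{|J(P,v)|}$ if $P$ admits $v$, and $W(P,v)=0$ otherwise.

**Proposition 4.3** *For every polyhedron $P$, $\ \mathbb E\,W(P,v)\le1$.*

**Proof** Given $v_{j+1},\dots,v_k$, the conditions $\mathbf b\cdot v+c\le0$ with leading index $j$ amount to $\underline v\le v_j\le\overline v$, with possibly infinite bounds. When they all hold, one of them is tight iff $v_j\in\{\underline v,\overline v\}$. Define $W_j=0$ if $v_j$ violates a bound. Otherwise let $W_j=q$ if $v_j\in\{\underline v,\overline v\}\cap\{1,\dots,s\}$, and $W_j=1$ if not. Then $W(P,v)=\prod_jW_j$, and $W_j$ depends only on $v_j,\dots,v_k$.

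Let $\nu\in\{0,1,2\}$ count how many of the two bounds belong to $\{1,\dots,s\}$. Such a lower bound excludes $v_j=0$, and such an upper bound excludes $v_j=s+1$. Conditionally on $v_{j+1},\dots,v_k$, we thus have $W_j=q$ with probability at most $\nu/(2s)$, and $W_j=0$ with probability at least $\nu/4$. Hence

$$\mathbb E[W_j\mid v_{j+1},\dots,v_k]\le1+(q-1)\frac{\nu}{2s}-\frac\nu4=1.$$

Integrating over $v_1$, then $v_2$, and so on, proves the claim. ∎

### 4.4 The separation theorem

**Theorem 4.4** *Let $\mathcal A$ and $\mathcal B$ be finite families of convex sets covering $\{\varphi=1\}$ and $\{\varphi=-1\}$, respectively. If each member of $\mathcal A$ is at positive distance from each member of $\mathcal B$, then $|\mathcal A|+|\mathcal B|\ge2m_{k,s}$.*

**Proof** For each pair in $\mathcal A\times\mathcal B$, choose two disjoint closed half-spaces containing its two members. Replace each set by the intersection of its half-spaces. We may thus assume that all sets are polyhedra. Take $R$ large enough for Proposition 4.2 to apply to all of them and to all $v$.

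Fix $v$ with $K=|I(v)|\ge1$. Color red the blocks that come from $\mathcal A$, and blue those that come from $\mathcal B$. By (12), Proposition 4.1 applies, so some nonempty block has width at least $\lceil\sqrt K\rceil$. Its polyhedron admits $v$. Therefore $\sum_PW(P,v)\ge q^{\lceil\sqrt K\rceil}$, the sum being over both families.

By Proposition 4.3, the expectation of this sum is at most $|\mathcal A|+|\mathcal B|$. The variable $K$ is binomial with parameters $k$ and $1/2$. So $K\ge k/2$ with probability at least $1/2$, and $K=k$ with probability $2^{-k}$. These two events give the two terms of (7). ∎

The next corollary brings this bound back to a bounded domain.

**Corollary 4.5** *Let $h$ be continuous with $m$ pieces on $[0,1]\times\Omega_1$, with $h(0,0)=0$, and let $c_1<c_2$. Suppose that, near the origin, $h\le c_1t$ wherever $\Phi=-t$, and $h\ge c_2t$ wherever $\Phi=t$. Then $m\ge m_{k,s}$.*

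**Proof** A small neighborhood of the origin meets only pieces that contain the origin. In it, each such piece coincides with the polyhedral cone it generates, and $h$ is linear on the piece. Hence $H(z)=\lim_{\lambda\downarrow0}h(\lambda,\lambda z)/\lambda$ is a continuous function on $\Omega$ with at most $m$ pieces $P$. By homogeneity of $\Phi$, we have $H\ge c_2$ on $\{\varphi=1\}$ and $H\le c_1$ on $\{\varphi=-1\}$.

Apply Theorem 4.4 to the polyhedra $P\cap\{H\ge c_2\}$ and $P\cap\{H\le c_1\}$. This is possible because disjoint polyhedra are at positive distance. ∎

## 5 From separation to pwl δ-approximation

Corollary 4.5 needs $h$ to be pinned at the origin, which a corridor of positive width does not impose directly. We pin it alternately from below and from above along an additional coordinate $\omega$. On the box

$$\mathbb D_{k,s}=[0,1]\times\Omega_1\times[0,8\lceil m_{k,s}\rceil]\subset\mathbb R^{2k+2},$$

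with coordinates $(t,z,\omega)$, put $g^\pm=1+c\,(\Phi(t,z)\pm t/2)$ for a constant $c>0$.

**Proposition 5.1** *Suppose that $L\le g^-$ and $U\ge g^+$ on $\mathbb D_{k,s}$, that $L=g^-$ when $\omega$ is an even integer, and that $U=g^+$ when $\omega$ is an odd integer. Then a guillotine nnc function with $n$ pieces fits $[L,U]$, and every continuous pwl function that fits it has at least $m_{k,s}$ pieces.*

**Proof** By (9), the function equal to $1+c\gamma_at$ for $z\in\Pi_{j,a}$ lies between $g^-$ and $g^+$. This proves the first claim.

Suppose that a continuous $h$ with $m<m_{k,s}$ pieces fits $[L,U]$. Each piece meets the axis $(t,z)=(0,0)$ in a closed segment, a point or the empty set. There are at most $2m$ endpoints in total. So one of the $2\lceil m_{k,s}\rceil$ open intervals $]4i,4i+4[$ of the axis contains none of them. Call it $G$. Each piece either contains $G$ or is disjoint from it.

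The function $h$ is affine on $G$. It is at most $1$ at $\omega=4i+1$ and $\omega=4i+3$, and at least $1$ at $\omega=4i+2$. Hence $h=1$ on $G$.

Consider a piece that contains $G$. Its affine function is constant on $G$, so it does not involve $\omega$. An inequality of the piece that is tight at one point of $G$ is tight on all of $G$, so it does not involve $\omega$ either. For $(t,z)$ near the origin, the points $(t,z,4i+1)$ and $(t,z,4i+2)$ therefore lie in the same pieces and have the same value of $h$. This value is at most $g^+$ and at least $g^-$.

Thus $h(t,z,4i+2)-1$ satisfies the hypotheses of Corollary 4.5 with $c_1=-c/2$ and $c_2=c/2$. This contradicts $m<m_{k,s}$. ∎

Let $\zeta$ be the pwl interpolant of the values $\zeta(i)=(-1)^i$ at the integers.

**Theorem 5.2** *For each $\delta>0$ there is a continuous pwl, hence Lipschitz, function $f$ on a box of dimension $2k+2$ that has a guillotine nnc $\delta$-approximator with $n=k(s+1)$ pieces, and whose continuous pwl $\delta$-approximators all have at least $m_{k,s}$ pieces.*

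**Proof** On $\mathbb D_{k,s}$, take

$$f=1+\delta\Phi+\delta\max\{-(1-t/2),\ \min\{\zeta(\omega),\,1-t/2\}\}.$$

The corridor $[f-\delta,f+\delta]$ satisfies the hypotheses of Proposition 5.1 with $c=\delta$. ∎

Two choices of parameters show the size of the gap. For $s=6$ we have $n=7k$ and

$$m_{k,6}\ge2^{\sqrt{2k}-2}\ge2^{\sqrt n/2-2}. \tag{13}$$

For fixed $k$ and arbitrary $s$, the inequality $q\ge n/(2k)$ gives

$$m_{k,s}\ge2^{-k-1}\left(\frac n{2k}\right)^{\lceil\sqrt k\rceil}. \tag{14}$$

In dimension $d\ge6$, take $k=\lfloor d/2\rfloor-1$, adding a dummy variable if $d$ is odd. For Lipschitz functions, the exponent of the best analogue of (1) then lies between $\lceil\sqrt{\lfloor d/2\rfloor-1}\,\rceil$ and $4d$, by (14) and Proposition 3.5(a).

If slopes are bounded, the continuous function can be given almost twice the tolerance.

**Theorem 5.3** *Let $\delta'<1$ and $\Lambda>0$. There is $R$ such that, on the box $\Omega_R$, the function $\varphi$ has a guillotine nnc $\frac12$-approximator with $n$ pieces, whereas every $\Lambda$-Lipschitz pwl $\delta'$-approximator has at least $m_{k,s}$ pieces. The Lipschitz constant of $\varphi$ is bounded independently of $R$.*

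**Proof** The nnc approximator is given by (9), and $\varphi$ is Lipschitz on all of $\Omega$. Suppose that for each integer $R\ge1$ there is a $\Lambda$-Lipschitz $\delta'$-approximator $h_R$ with pieces $P_{1,R},\dots,P_{m,R}$, where $m=\lceil m_{k,s}\rceil-1$ and repetitions are allowed. Put $\eta=1-\delta'$. The convex sets $A_{i,R}=P_{i,R}\cap\{h_R\ge\eta\}$ are at distance at least $2\eta/\Lambda$ from the convex sets $B_{i',R}=P_{i',R}\cap\{h_R\le-\eta\}$.

Every sequence of subsets of a Euclidean space has a subsequence that converges in the Painlevé–Kuratowski sense, possibly to the empty set (Rockafellar and Wets, 1998, Theorem 4.18). Pass to a subsequence along which all $2m$ sequences converge. The limits $A_i$ and $B_{i'}$ are convex and satisfy the same distance bound.

A point with $\varphi=1$ lies in $A_{i,R}$ for some fixed $i$ and infinitely many $R$ of the subsequence, so it lies in $A_i$. Likewise, the $B_i$ cover $\{\varphi=-1\}$. Theorem 4.4 gives $m\ge m_{k,s}$, a contradiction. ∎

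The condition $\delta'<1$ is sharp for this function, since the constant $0$ is a $1$-approximator.

## 6 Lower bounds under a relative tolerance

We first treat strictly positive functions at equal tolerance.

**Theorem 6.1** *For each $\epsilon\in\,]0,1]$ there is a positive continuous pwl function on a box of dimension $2k+2$ that has a guillotine nnc $\epsilon$-overestimator with $n$ pieces, and whose continuous pwl $\epsilon$-overestimators all have at least $m_{k,s}$ pieces.*

**Proof** Take $c=\epsilon/4$. Then $5/8\le g^-\le9/8$ and $g^+-g^-\le\epsilon/4$, so $g^+\le(1+\epsilon)g^-$. On $\mathbb D_{k,s}$, let

$$f=\max\{g^+/(1+\epsilon),\ \min\{g^-,\,2\zeta(\omega)\}\}.$$

Then $0<g^+/(1+\epsilon)\le f\le g^-$. Moreover $f=g^-$ at even $\omega$, and $(1+\epsilon)f=g^+$ at odd $\omega$. Proposition 5.1 applies to $[f,(1+\epsilon)f]$. ∎

A cost function often vanishes when an activity level $t$ is zero. A relative tolerance then pins the approximation by itself, and the gap survives a doubling of the tolerance with no assumption on slopes.

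**Theorem 6.2** *For each $\epsilon\in\,]0,1]$ there is a continuous pwl function $f\ge0$ on a box of dimension $2k+1$, vanishing exactly on one facet, with the following properties.*

*(a) It has a guillotine nnc $\epsilon$-overestimator and a guillotine nnc $\epsilon$-underestimator, each with $n$ pieces.*

*(b) If $0<\alpha\le\beta<(1+\epsilon)^2\alpha$, every continuous pwl function that fits $[\alpha f,\beta f]$ has at least $m_{k,s}$ pieces. This applies in particular to continuous $2\epsilon$-overestimators.*

**Proof** On $[0,1]\times\Omega_1$, let

$$f=t+\epsilon\max\{\Phi,0\}+\frac{\epsilon}{1+\epsilon}\min\{\Phi,0\}.$$

Then $t\le f\le(1+\epsilon)t$ on odd cones and $t/(1+\epsilon)\le f\le t$ on even cones. The function equal to $(1+\epsilon)t$ on odd cones and to $t$ on even cones is thus an $\epsilon$-overestimator. Dividing it by $1+\epsilon$ gives an $\epsilon$-underestimator.

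Let $h$ fit $[\alpha f,\beta f]$. Then $h(0,0)=0$. We have $h\le\beta t/(1+\epsilon)$ where $\Phi=-t$, and $h\ge\alpha(1+\epsilon)t$ where $\Phi=t$. Since $\beta/(1+\epsilon)<\alpha(1+\epsilon)$, Corollary 4.5 applies. ∎

The ratio $(1+\epsilon)^2$ is sharp for this function, since the single piece $(1+\epsilon)t$ fits $[f,(1+\epsilon)^2f]$.

## 7 An almost matching upper bound for guillotine functions

We now show that the square root in (13) has the right order for guillotine functions, up to a logarithmic factor. Take a tree with $n\ge2$ leaves, numbered from left to right, and let $r_i$ be the maximum of $0$ and of the $a_e$ on the path to $i$. For an interval $S$ of leaves, put $N_S=\min_{i\in S}r_i$.

**Proposition 7.1** *The function $N_S$ is the maximum of at most $n^2$ concave pwl functions.*

**Proof** Choose an edge $e$ on the path to the first leaf of $S$, and an edge $e'$ on the path to its last leaf. Let $S'$ consist of the leaves of $S$ that are below neither. Let $E(e,e')$ consist of $e$, $e'$, and the edges entering the maximal subtrees whose leaves all lie in $S'$. We claim that

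$$N_S=\max\Big\{0,\ \max_{e,e'}\ \min_{e''\in E(e,e')}a_{e''}\Big\}. \tag{15}$$

This expression has at most $(n-1)^2+1\le n^2$ concave terms. The path to each leaf of $S$ uses an edge of $E(e,e')$, which proves "$\ge$".

For "$\le$", fix $z$ with $N_S(z)>0$. Call an edge *blocked* if its function is at least $N_S(z)$ at $z$. Each path to a leaf of $S$ contains a blocked edge. Two sibling edges are never both blocked, because their functions are opposite. Let $e$ and $e'$ be the first blocked edges, starting from the root, on the paths to the two end leaves of $S$. It suffices to show that every other $e''\in E(e,e')$ is blocked.

Descend from $e''$ along unblocked edges to a leaf $i\in S'$. The first blocked edge $\bar e$ on the path to $i$ is $e''$ or lies above it. Suppose that it lies above it. By maximality, some leaf below $\bar e$ is not in $S'$. The leaves below $\bar e$ form an interval that contains $i$. So this interval contains a leaf of $S\setminus S'$: if it leaves $S$, it contains an end leaf of $S$. That leaf is below $e$ or $e'$. A path has only one first blocked edge, so $\bar e\in\{e,e'\}$. This contradicts $i\in S'$. Hence $\bar e=e''$. ∎

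**Theorem 7.2** *If a guillotine nnc function with $n\ge2$ pieces fits a Lipschitz corridor, in any dimension, then a continuous function with at most $n^{4\lceil\sqrt n\rceil+2}$ possibly overlapping pieces fits the same corridor.*

**Proof** Let $B=\lceil\sqrt n\rceil$. Split the leaves into at most $B$ intervals $S$ of at most $B$ leaves each. With $M$ from (6), put

$$h_S=\min_{i\in S}(\ell_i+Mr_i)-2MN_S,\qquad h=\max_Sh_S.$$

At each point, some interval has $N_S=0$, and then $h_S\ge L$ by (6). For any $S$, taking $i\in S$ with $r_i=N_S$ gives $h_S\le\ell_i-Mr_i\le U$. So $h$ fits the corridor.

By Proposition 7.1, each $h_S$ is a minimum of at most $n^3$ convex pwl functions. The epigraph of $h$ is the intersection of the epigraphs of the $h_S$. It is therefore a union of at most $n^{3B}$ polyhedra.

Now fix $S$. Choose, for each $i\in S$, a term that attains the maximum defining $r_i$, and choose an index that attains $N_S$. There are at most $Bn^B$ choices. Each defines a polyhedron on which $h_S$ is concave. The hypograph of $h$ is the union of the hypographs of the $h_S$, so it is a union of at most $B^2n^B\le n^{B+2}$ polyhedra.

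The graph of $h$ is the intersection of its epigraph and its hypograph. It is thus a union of at most $n^{4B+2}$ polyhedra, whose projections are the required pieces. ∎

**Corollary 7.3** *Fix $\delta>0$ and $n\ge14$. Consider the Lipschitz functions, on polytopes of any dimension, that have a guillotine nnc $\delta$-approximator with at most $n$ pieces. Let $b(n)$ be the least integer such that each of them has a continuous $\delta$-approximator whose graph has a MILP model with $b(n)$ binary variables. Then*

$$\sqrt{2\lfloor n/7\rfloor}-2\ \le\ b(n)\ \le\ \big\lceil(4\lceil\sqrt n\rceil+2)\log_2n\big\rceil,$$

*whereas $\lceil\log_2n\rceil$ binary variables suffice for the nnc approximator. The same holds for $\epsilon$-overestimators of positive Lipschitz functions, with $\epsilon\in\,]0,1]$.*

**Proof** Use Proposition 3.4 throughout. The lower bound follows from Theorems 5.2 and 6.1 with $s=6$ and $k=\lfloor n/7\rfloor$, together with (13). The upper bound follows from Theorem 7.2. ∎

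## 8 Conclusion

Giving up continuity saves at most half of the pieces in one variable, but in several variables it can save superpolynomially many. The table gives the worst-case number of continuous pieces, over all dimensions, for guillotine nnc functions with $n$ pieces and Lipschitz $f$.

| Requirement on the continuous function | Number of pieces | Source |
|---|---|---|
| same tolerance | between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt n\log n)}$ | Theorems 5.2, 6.1, 7.2 |
| doubled relative tolerance (overestimators), $f$ may vanish | between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt n\log n)}$ | Theorems 6.2, 7.2 |
| absolute tolerance less than doubled, bounded slopes, large box | at least $2^{\Omega(\sqrt n)}$ | Theorem 5.3 |
| enlarged absolute tolerance, arbitrary slopes | at most $n^2$ | Proposition 3.5(b) |

The functions used here are worst-case constructions, and we make no claim about the gap on typical instances. Three questions remain open. The first is whether the last row stays polynomial for partitions that are not guillotine. The second is whether $2^{\Omega(n)}$ pieces can be necessary when overlaps are forbidden. The third is the exponent in fixed dimension, which lies between about $\sqrt{d/2}$ and $4d$.
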